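# Vector Equilibrium Problems. Topological Types of Efficient Solution Sets and Rigidity of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous vector equilibrium problems on compact convex subsets of normed spaces, ordered by a solid cone with a base, whose bifunction is naturally quasi-concave in the first variable and cone-convex in the second. Up to homeomorphism, their efficient solution sets are exactly the singletons and the Polish spaces that contain an arc. Every such space already arises from a monotone affine vector variational inequality. We also consider continuous strictly monotone vector variational inequalities with $m$ criteria in $R^n$, $2\le m\le n$, whose solutions are interior. The solution set is convex under all small constant perturbations if and only if, near that set, the criteria are one projective map up to scalar factors and additive constants. The bound $m\le n$ is sharp.

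**Key words:** Convexity, Efficient solution, Monotonicity, Natural quasi-concavity, Polish space, Vector equilibrium problem

## 1. Introduction

Let $X$ and $Y\ne\{0\}$ be real normed spaces and $D\subset X$ a nonempty compact convex set. Let $Y$ be ordered by a closed, pointed, convex cone $C$ with $\operatorname{int}C\neq\emptyset$. A mapping $F:D\times D\to Y$ gives two vector forms of the equilibrium problem of Blum and Oettli [1]:

(WVEP) Find $x\in D$ such that $F(x,y)\notin-\operatorname{int}C$, $\forall y\in D$;

(VEP) Find $x\in D$ such that $F(x,y)\notin-C\setminus\{0\}$, $\forall y\in D$.

Their solution sets are the *weak solution set* $E$ and the *efficient solution set* $E_*\subset E$.

Scalar monotone problems have convex solution sets, and much work has asked what remains of this for vector problems. The known results mostly concern connectedness. For weak or proper solutions, see Gong [7], Chen, Gong and Yuan [2] and Hieu [10]. For $E_*$, connectedness was proved under stronger forms of monotonicity by Lee, Kim, Lee and Yen [12] and by Gong and Yao [8]. It was proved for monotone affine problems on compact polyhedra by Yen and Phuong [17]; see also [18].

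Fu [6] proposed natural quasi-concavity in the first variable as a hypothesis that restores convexity. Theorems 3 and 4 of [6] assert that $E$ and $E_*$ are then convex. These two theorems are not correct as stated (see Remark 2). Two questions therefore remain. What does this hypothesis imply about the solution set? When is the solution set convex?

Theorem 1 answers the first question for the topology of $E_*$, when $F$ is continuous and $C$ has a base. The possible spaces are exactly the singletons and the Polish spaces containing an arc. All of them occur for monotone *affine* vector variational inequalities, and the finite-dimensional ones need only finitely many variables and criteria. Thus $E_*$ can be any closed manifold of positive dimension, but it cannot consist of two points. Without natural quasi-concavity, monotone bifunctions give every nonempty Polish space (Remark 4). The arc is therefore the whole topological content of the hypothesis.

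Theorem 2 answers the second question for convexity that survives small perturbations. It applies to continuous strictly monotone variational inequalities with interior solutions and with no more criteria than variables. No differentiability is assumed.

## 2. Preliminaries

Put
$$C^*=\{f\in Y^*: f\ge0\text{ on }C\},\qquad C^\sharp=\{f\in Y^*: f>0\text{ on }C\setminus\{0\}\}.$$
We assume throughout that $C$ has a base, that is, $C^\sharp\ne\emptyset$. If $\dim Y<\infty$, this is automatic and $C^\sharp=\operatorname{int}C^*$. We write $a\le b$ for $b-a\in C$.

DEFINITION 1. Let $F:D\times D\to Y$.

(i) $F$ is *admissible* if it is continuous, $F(x,x)=0$, and $F(x,\cdot)$ is $C$-convex for each $x\in D$.

(ii) $F$ is *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y$. It is *strictly monotone* if this sum lies in $-\operatorname{int}C$ whenever $x\ne y$.

(iii) $F$ is a *vector variational inequality* (in short, VVI) if $F(x,y)=\langle T(x),y-x\rangle$ for a continuous $T:D\to L(X,Y)$. The VVI is *affine* if $T$ is affine. The set $D$ need not be polyhedral.

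DEFINITION 2 ([6, 15]). $F$ is *naturally quasi-$C$-concave in the first variable* if, for all $x_1,x_2,y\in D$ and $x\in[x_1,x_2]$, there is $\mu\in[0,1]$ with
$$F(x,y)\ge\mu F(x_1,y)+(1-\mu)F(x_2,y).$$

REMARK 1. For a monotone affine VVI, $F(\cdot,y)$ is a $C$-concave quadratic mapping, so Definition 2 holds. Such a problem satisfies every hypothesis of [6, Theorem 3], with $G=F$, $H=0$ and $K=D$ there.

For $f\in C^*$, let
$$S(f)=\{x\in D: f(F(x,y))\ge0,\ \forall y\in D\}.$$
The following facts are standard.

LEMMA 1. *Let $F$ be admissible.*

(i) *$S(f)\neq\emptyset$ for every $f\in C^*$.*

(ii) *$E=\bigcup_{f\in C^*\setminus\{0\}}S(f)$, and $S(f)\subset E_*$ for $f\in C^\sharp$.*

(iii) *If $F$ is monotone or satisfies Definition 2, then each $S(f)$ is convex.*

*Proof.* Part (i) is Fan's minimax inequality [4]. For (ii), if $x\in E$, separate the convex set $F(x,D)+C$ from $-\operatorname{int}C$. The other inclusions are immediate.

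Under Definition 2, $f(F(\cdot,y))$ is quasi-concave, which gives (iii). If $F$ is monotone, Minty's lemma (see [6, Lemma 4]) gives $S(f)=\{x: f(F(y,x))\le0,\ \forall y\in D\}$, and this set is convex. □

REMARK 2. The proof of [6, Theorem 3] identifies $E$ with an intersection of sets $S(f)$, whereas $E$ is their union. For a counterexample, take $C=R^2_+$, $D=[-2,2]^2$ and the VVI with criteria $(x_1-1,x_2-1)$ and $(x_1,2x_2)$. Then $E=\{(t,t/(2-t)):0\le t\le1\}$, and $E_*$ contains all points with $0<t<1$. Neither set is convex. This does not concern the existence theorems of [6].

A *Polish space* is a separable, completely metrizable space. An *arc* is a homeomorphic image of $[0,1]$. We use these classical results.

(T1) A subspace of a compact metric space is Polish if and only if it is a $G_\delta$-set [3].

(T2) Every separable metric space embeds in a compact subset of $\ell^2$. If it has finite dimension $d$, it embeds in $R^{2d+1}$ [11].

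(T3) In a metric space, the image of a nonconstant path contains an arc [3].

(T4) In a Hilbert space, the closed convex hull of a compact set $\Gamma$ is compact, and each of its points is the barycenter of a probability measure on $\Gamma$ [13].

## 3. Topological types of solution sets of VEP

THEOREM 1. *For a topological space $K$, the following statements are equivalent:*

(I) *$K$ is a singleton, or $K$ is a Polish space containing an arc;*

(II) *$K$ is homeomorphic to $E_*$ for an admissible $F$ that is naturally quasi-$C$-concave in the first variable;*

(III) *$K$ is homeomorphic to $E_*$ for a monotone VVI;*

(IV) *$K$ is homeomorphic to $E_*$ for a monotone affine VVI in which $X$ is a Hilbert space and $Y$ is $R^m$ or $\ell^\infty$, ordered coordinatewise.*

*The equivalence also holds if $K$ is required to be finite-dimensional in* (I) *and $X,Y$ are required to be finite-dimensional in* (II)–(IV)*. If $K$ satisfies* (I) *and embeds in $R^k$, one can take $X=R^{3k+12}$ and $C=R^{k+6}_+$.*

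The proof rests on three lemmas. The first gives the restrictions on $E_*$.

LEMMA 2. *Let $F$ be as in* (II) *or* (III)*. Then $E_*$ is a $G_\delta$-subset of $D$, and it is a singleton or contains an arc.*

*Proof.* The set $D\setminus E_*$ is the union, over $j\ge1$, of the projections of the compact sets
$$\{(x,y): F(x,y)\le0,\ \|F(x,y)\|\ge1/j\}.$$
Hence $E_*$ is a $G_\delta$-set.

Assume that $E_*$ contains no arc. By Lemma 1, $S(f)$ is a single point of $E_*$ for each $f\in C^\sharp$. On any segment of the convex set $C^\sharp$, the map $f\mapsto S(f)$ has closed graph and values in the compact set $D$, so it is continuous. By (T3) it is constant. Thus $S(f)=\{x_0\}$ for all $f\in C^\sharp$. Since $C^\sharp$ is dense in $C^*$ and $C$ is closed,
$$F(x_0,y)\ge0,\quad\forall y\in D.\tag{1}$$

Let $x\in E_*$, $t\in[0,1]$, $x_t=tx+(1-t)x_0$ and $y\in D$. We claim that
$$F(x_t,y)\ge\mu F(x,y)\quad\text{for some }\mu\ge0.\tag{2}$$
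In case (II), this follows from (1) and Definition 2.

In case (III), we have $F(x,x_0)\le-F(x_0,x)\le0$. Since $x$ is efficient, $F(x,x_0)=0$, and hence $F(x,x_t)=0$. Put $y_\delta=(1-\delta)x_t+\delta y$ for $0<\delta<1$. Monotonicity and (1) give
$$F(y_\delta,x_0)\le0,\qquad F(y_\delta,x)\le-F(x,y_\delta)=-\delta F(x,y).$$
As $F(y_\delta,\cdot)$ is affine,
$$0=F(y_\delta,y_\delta)\le-(1-\delta)t\delta F(x,y)+\delta F(y_\delta,y).$$
Dividing by $\delta$ and letting $\delta\to0$ gives (2) with $\mu=t$.

If $F(x_t,y)\in-C\setminus\{0\}$, then (2) and pointedness give $\mu F(x,y)\in-C\setminus\{0\}$. This contradicts $x\in E_*$. Hence $[x_0,x]\subset E_*$. Since $E_*$ contains no arc, $x=x_0$. □

For the converse we treat two settings together:

- $X_0=R^k$, $Y_0=R^{k+1}$ and $J\xi=(\xi_1,\dots,\xi_k,-\sum_i\xi_i)$, if $K$ embeds in $R^k$;
- $X_0=\ell^2$, $Y_0=\ell^\infty$ and $J\xi=(\xi_1,-\xi_1,\xi_2,-\xi_2,\dots)$, in general.

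In both settings, $J:X_0\to Y_0$ is linear and continuous, and
$$J\xi\le0\ \Longrightarrow\ \xi=0.\tag{3}$$
Let $Y=R^5\times Y_0$ be ordered coordinatewise, and let $e=(1,1,\dots)\in\operatorname{int}C$. Hilbert norms are written $|\cdot|$. For a compact convex set $Q\subset X_0$ containing $0$, define
$$U=\{p=(t,r,s,\xi): 0\le t\le1,\ 0\le s\le r\le1,\ \xi\in Q,\ |\xi|\le r\},$$
$$M=\{p\in U: s=tr\},\qquad I=\{p\in U: r=0\}=\{(t,0,0,0):0\le t\le1\}.$$
The set $U$ is compact and convex, and $M$ is compact.

LEMMA 3. *Let $K$ be a Polish space and $\gamma:[0,1]\to K$ an embedding. For a suitable $Q$, there is a homeomorphism of $K$ onto a set $K'\subset M$ that maps $\gamma([0,1])$ onto $I$, such that*
$$0<t<1\ \text{ and }\ |\xi|=r\qquad\text{for all }(t,r,s,\xi)\in K'\setminus I.\tag{4}$$

*Proof.* By (T2), or by the choice of $k$, we may assume that $K$ is a relatively compact subset of $X_0$ of diameter at most $1$. Let $Q$ be the closed convex hull of $K-K$.

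By Tietze's theorem, $\gamma^{-1}$ extends to a continuous $\tau_0:K\to[0,1]$. Let $d(q)$ be the distance from $q$ to the arc, and put
$$\tau=(1-d)\tau_0+d/2,\qquad \xi(q)=q-\gamma(\tau(q)).$$
On the arc, $\tau=\gamma^{-1}$ and $\xi=0$. Off the arc, $0<\tau<1$ and $\xi\ne0$. The required map is
$$q\mapsto\big(\tau(q),\,|\xi(q)|,\,\tau(q)|\xi(q)|,\,\xi(q)\big).$$
Its inverse $(t,r,s,\xi)\mapsto\xi+\gamma(t)$ is continuous. □

The next lemma is the main step. We attach to each point outside $K'$ a direction that destroys its efficiency, in such a way that no mixture of these directions affects a point of $K'$. The encoding of a Polish space in a compact convex set is in the spirit of the theorem that every Polish space is the extreme boundary of a simplex [9].

LEMMA 4. *Let $K'$ be as in Lemma 3. There exist a compact convex set $Z\subset R^9\times X_0^2$ containing $0$ and a continuous $Y$-valued mapping $\Psi(p,z)$, affine in $p\in R^3\times X_0$ and linear in $z\in R^9\times X_0^2$, such that:*

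(i) *for each $f\in C^*$, there is $p\in I$ with $f(\Psi(p,z))\ge0$ for all $z\in Z$;*

(ii) *for $p\in U$, the set $\Psi(p,Z)$ meets $-C\setminus\{0\}$ if and only if $p\notin K'$.*

*Proof.* In $R^2$, put
$$\omega(t)=(t,t-1),\qquad\sigma(p)=(s,s-r),\qquad \ell_t(a_1,a_2)=(1-t)a_1+ta_2.$$
Then
$$\ell_t(\omega(t'))=t'-t,\qquad\det(\omega(t),\sigma(p))=s-tr,\qquad\sigma(p)=r\omega(t)\ \text{ for }p\in M.\tag{5}$$

For $b=(t_b,r_b,s_b,\xi_b)\in M$, let $\eta_b(p)=r_b\xi-r\xi_b$. Define an affine mapping $w_b=(w_b^1,\dots,w_b^5,w_b^0)$ with values in $Y$ by
$$\begin{aligned}
(w^1_b,w^2_b)(p)&=\sigma(p)-r_b\,\omega(t)-(t-t_b)\,\omega(t_b),\\
w^3_b(p)&=r_b(r_b-r),\\
w^4_b(p)&=-\langle\xi_b,\eta_b(p)\rangle,\\
w^5_b(p)&=-r,\\
w^0_b(p)&=J\eta_b(p).
\end{aligned}$$
By (5),
$$w_b(b)=(0,0,0,0,-r_b,0),\qquad \ell_t\big(w_b^1(p),w_b^2(p)\big)=(t-t_b)^2\quad\text{for }p\in M.\tag{6}$$

The coefficients of $w_b$ depend linearly on the vector
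$$\zeta_b=(1,\,t_b,\,t_b^2,\,r_b,\,r_b^2,\,|\xi_b|^2,\,\xi_b,\,r_b\xi_b)\in R^6\times X_0^2.$$
Hence $w_b(p)=\Psi_0(p,\zeta_b)$, where $\Psi_0$ is continuous, affine in $p$ and linear in its second argument.

By (T1), $M\setminus K'=\bigcup_{j\ge1}B_j$ with each $B_j$ compact. Since $I\subset K'$, we have $r_b>0$ on this union. The map $b\mapsto\zeta_b$ is continuous, injective and bounded on $M$, so
$$\Gamma=\{0\}\cup\bigcup_{j\ge1}\{2^{-j}\zeta_b: b\in B_j\}$$
is compact. Let $Z_0$ be its closed convex hull. By (T4), each $\zeta\in Z_0$ can be written
$$\zeta=\int\zeta_b\,d\nu(b),\tag{7}$$
where $\nu$ is a finite nonnegative measure concentrated on $M\setminus K'$. Now put
$$Z=\{(u_1,u_2,v,\zeta): u_1^2+u_2^2\le v\le1,\ \zeta\in Z_0\},$$
$$\Psi(p,z)=\big(u_1\omega(t)+u_2\sigma(p)+(v,v),\,0,0,0,0\big)+\Psi_0(p,\zeta).$$

*Proof of* (i). On the first two coordinates, $f$ is a nonnegative multiple of $\ell_t$ for some $t\in[0,1]$. Take $p=(t,0,0,0)$. By (5)–(7), the value of $\ell_t$ at the first two coordinates of $\Psi(p,z)$ is
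$$v+\int(t-t_b)^2d\nu\ge0.$$
The third coordinate is $\int r_b^2\,d\nu\ge0$, and the others vanish. Thus $f(\Psi(p,z))\ge0$.

*Proof of* (ii). Suppose first that $p\in U\setminus M$. By (5), $\omega(t)$ and $\sigma(p)$ are independent. For small $\varepsilon>0$, solve
$$u_1\omega(t)+u_2\sigma(p)=-(\varepsilon,\varepsilon),$$
and take $v=u_1^2+u_2^2=O(\varepsilon^2)$ and $\zeta=0$. Then $\Psi(p,z)\in-C\setminus\{0\}$.

If $p\in B_j$, then $z=(0,0,0,2^{-j}\zeta_p)$ has the same property, by (6).

Finally, let $p\in K'$, and let $z\in Z$ satisfy $\Psi(p,z)\le0$. We show that $z=0$. Applying $\ell_t$ to the first two coordinates gives
$$v+\int(t-t_b)^2d\nu\le0.$$
Hence $v=u_1=u_2=0$, and $t_b=t$ for $\nu$-almost all $b$.

If $r=0$, the third coordinate gives $\int r_b^2\,d\nu\le0$, so $\nu=0$.

Let $r>0$. The first two coordinates now equal $\big(\int(r-r_b)\,d\nu\big)\omega(t)$. By (4), the entries of $\omega(t)$ have opposite signs, so $\int(r-r_b)\,d\nu=0$. Using the third coordinate, we obtain
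$$\int(r-r_b)^2d\nu=r\int(r-r_b)\,d\nu+\int w_b^3(p)\,d\nu\le0.$$
Thus $r_b=r$ and $\eta_b(p)=r(\xi-\xi_b)$ almost everywhere. The $Y_0$-component and (3) give $\int\eta_b(p)\,d\nu=0$. Using the fourth coordinate, we obtain
$$r\int|\xi-\xi_b|^2d\nu=\Big\langle\xi,\int\eta_b(p)\,d\nu\Big\rangle+\int w_b^4(p)\,d\nu\le0.$$
Therefore $b=p$ for $\nu$-almost all $b$. But $p\in K'$ and $\nu$ is concentrated outside $K'$, so $\nu=0$.

In both cases $z=0$, and hence $\Psi(p,z)=0$. □

*Proof of Theorem 1.* Statement (IV) implies (III), and it implies (II) by Remark 1. Each of (II) and (III) implies (I), by Lemma 2 and (T1). If $X$ is finite-dimensional, so is $E_*$.

Assume (I). A singleton is obtained by taking $D$ to be a point. Otherwise, apply Lemmas 3 and 4 and put $D=U\times Z$. For $x=(p,z)$ and $y=(p',z')$, define
$$F(x,y)=\Psi(p,z')-\Psi(p',z)+\langle z,z'-z\rangle e.\tag{8}$$
This is an affine VVI, with
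$$\langle T(p,z),(\tilde p,\tilde z)\rangle=\Psi(p,\tilde z)-\Psi(\tilde p,z)+\Psi(0,z)+\langle z,\tilde z\rangle e.$$
It is monotone, because $F(x,y)+F(y,x)=-|z-z'|^2e$.

Let $x=(p,z)\in E$. By Lemma 1, $x\in S(f)$ for some $f\in C^*\setminus\{0\}$. Choose $p'\in I$ for this $f$ by Lemma 4(i). Then
$$0\le f\big(F(x,(p',0))\big)=-f(\Psi(p',z))-|z|^2f(e)\le-|z|^2f(e).$$
Since $f(e)>0$, we get $z=0$.

At a point $x=(p,0)$, formula (8) reduces to $F(x,y)=\Psi(p,z')$. Lemma 4(ii) now gives
$$E_*=K'\times\{0\},$$
which proves (IV). If $X_0=R^k$, there are $(3+k)+(9+2k)=3k+12$ variables and $k+6$ criteria. By (T2), this covers every finite-dimensional $K$. □

COROLLARY. *Consider monotone affine VVIs on compact convex sets, with finitely many variables and criteria.*

(i) *Every compact manifold and every compact polyhedron of positive dimension is homeomorphic to some $E_*$.*

(ii) *Every nonempty finite complex is homotopy equivalent to some compact $E_*$.*

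(iii) *No $E_*$ is a finite set with more than one point, a Cantor set or a pseudo-arc.*

*Proof.* The spaces in (i) contain arcs, and those in (iii) do not. For (ii), take the product of the complex with $[0,1]$. □

REMARK 3. In problem (8), the $Y_0$-component of $\Psi$ lies in the range of $J$. By (3), $\Psi$ never takes a value in $-\operatorname{int}C$. Hence $E=U\times\{0\}$ is convex, whatever $K$ is.

Moreover, strictly positive functionals find only points of the chosen arc. Indeed, let $f\in C^\sharp$ and $p=(t,r,s,\xi)\in K'\setminus I$. By (4), the point $b=(t,r,s,\theta\xi)$ lies in $M\setminus K'$ for $0<\theta<1$. As $\theta\to1$, we have $f(w_b(p))\to f(w_p(p))<0$. Hence $(p,0)\notin S(f)$. For example, $E_*$ can be a sphere of any positive dimension while $\bigcup_{f\in C^\sharp}S(f)$ lies in one arc of it.

REMARK 4. Natural quasi-concavity cannot be replaced by monotonicity in (II). Let $K$ be any nonempty Polish space. Embed it in a compact convex set $Q\subset\ell^2$ so that $0\in K$, and write $Q\setminus K$ as an increasing union of compact sets $B_j$. Put
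$$\psi(\xi,d)=\sum_{j\ge1}2^{-j}\min\{1,\operatorname{dist}(\xi,B_j)\}\,\big(\max\{d-1/j,0\}\big)^2.$$
On $D=Q\times[0,1]$, with $C=R^2_+$, define
$$F\big((\xi,z),(\xi',z')\big)=z(z'-z)(1,1)+\big(\psi(\xi,z'-z),\ z|\xi'|^2-z'|\xi|^2\big).$$
This mapping is admissible. It is monotone because $0\le\psi(\xi,d)\le(\max\{d,0\})^2$.

A point with $z>0$ is not efficient, as the choice $(\xi',z')=(0,0)$ shows. For $z=0$, the value of $F$ is $(\psi(\xi,z'),-z'|\xi|^2)$. Also, $\psi(\xi,z')=0$ for some $z'>0$ exactly when $\xi\notin K$. Hence $E_*=K\times\{0\}$.

## 4. Stable convexity of solution sets of VEP

In this section, $X=R^n$, $Y=R^m$ and $\Lambda=\operatorname{int}C^*$. We write a VVI as
$$F(x,y)=A(x)^{\mathsf T}(y-x),$$
where the columns of the $n\times m$ matrix $A(x)$ are the criteria. For a constant matrix $L$, let $E(L)$ and $E_*(L)$ be the solution sets for $A-L$.

DEFINITION 3. Let $\Omega\subset R^n$ be open. A mapping $P:\Omega\to R^n$ is *projective* if there is an invertible linear map $\Theta_1$ of $R^{n+1}$ such that $\Theta_1(1,P(x))$ is a multiple of $(1,x)$ for every $x\in\Omega$.

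Two strictly convex quadratic objectives with proportional Hessians have a segment as their Pareto set; see [16]. The next theorem shows that the projective version of this situation is the only source of stable convexity when $m\le n$.

THEOREM 2. *Let $2\le m\le n$, let the VVI be strictly monotone, and assume that $E(0)\subset\operatorname{int}D$. The following statements are equivalent:*

(I) *$E_*(L)$ is convex for all $L$ near $0$;*

(II) *$E(L)$ is convex for all $L$ near $0$;*

(III) *there exist an open set $\Omega$ with $E(0)\subset\Omega\subset D$, a projective mapping $P$ on $\Omega$, a vector $\alpha\in\operatorname{int}C$ and a matrix $B$ such that*
$$A(x)=P(x)\alpha^{\mathsf T}+B,\quad\forall x\in\Omega.\tag{9}$$

We begin with some notation. For $\lambda\in C^*\setminus\{0\}$ and $q\in R^n$, let $x(\lambda,q)$ be the point $x\in D$ with
$$\langle A(x)\lambda-q,y-x\rangle\ge0,\quad\forall y\in D.$$
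It exists by Lemma 1(i) and is unique by strict monotonicity. The map $(\lambda,q)\mapsto x(\lambda,q)$ has closed graph, so it is continuous. It is constant on rays. For $x\in\operatorname{int}D$,
$$x(\lambda,q)=x\iff A(x)\lambda=q.\tag{10}$$
Since $A$ is continuous, (10) shows that $x(\lambda,\cdot)$ is an open map wherever its value lies in $\operatorname{int}D$.

By Lemma 1,
$$E(L)=\{x(\lambda,L\lambda):\lambda\in C^*\setminus\{0\}\}.\tag{11}$$
By compactness, $E(L)$ lies in any given neighbourhood of $E(0)$ when $L$ is small. Fix an open ball $\mathcal O$ of matrices, centred at $0$, on which $E(L)\subset\operatorname{int}D$. For $L\in\mathcal O$,
$$E_*(L)=\{x(\lambda,L\lambda):\lambda\in\Lambda\}.\tag{12}$$
Indeed, an interior point $x$ is efficient exactly when the range of $(A(x)-L)^{\mathsf T}$ meets $C$ only at $0$. By separation from a compact base of $C$, this means that some $\lambda\in\Lambda$ annihilates that range. In particular, $E(L)$ is the closure of $E_*(L)$.

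In the next two lemmas, assume the hypotheses of Theorem 2 and that $E(L)$ is convex for every $L\in\mathcal O$. Put
$$W=\{(\lambda,L\lambda):\lambda\in\Lambda,\ L\in\mathcal O\},\qquad \hat x(w)=(1,x(w))\in R^{n+1}.$$
The set $W$ is open and connected in $R^{m+n}$. Call a pair $(u,v)$ *good* if $x(u)\ne x(v)$ and
$$u=(\lambda_1,L\lambda_1),\quad v=(\lambda_2,L\lambda_2)$$
for some $L\in\mathcal O$ and $\lambda_1,\lambda_2\in\Lambda$. The vectors $\lambda_1,\lambda_2$ are then independent, so the good pairs form an open set.

LEMMA 5. *If $(u,v)$ is good, then $x(u)$, $x(v)$ and $x(u+v)$ are distinct and collinear.*

*Proof.* We first show that
$$\dim E(L)\le m-1,\quad\forall L\in\mathcal O.\tag{13}$$
The points of $E(L)$ at which $A(x)-L$ has its largest rank form a relatively open set. This set therefore contains a point $x_0=x(\lambda_0,L\lambda_0)$ with $\lambda_0\in\Lambda$.

For $x\in E(L)$ near $x_0$, project $\lambda_0$ orthogonally onto $\ker(A(x)-L)$ and normalize. The resulting unit vector $\lambda(x)$ depends continuously on $x$ and lies in $\Lambda$. By (10), it determines $x$. So a relatively open part of the convex set $E(L)$ maps continuously and injectively into an $(m-1)$-dimensional sphere. Invariance of domain gives (13).

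If $x(u+v)=x(u)=x$, then $A(x)-L$ annihilates $\lambda_1$ and $\lambda_1+\lambda_2$. It then annihilates $\lambda_2$, so $x(v)=x$, a contradiction. In the same way, $x(u+v)\neq x(v)$.

Suppose that the three points are not collinear. Extend $\lambda_1,\lambda_2$ to a basis $\lambda_1,\dots,\lambda_m$ of $R^m$ contained in $\Lambda$. Changing $L\lambda_3,\dots,L\lambda_m$ does not move the three points. The maps $x(\lambda_j,\cdot)$ are open and $m\le n$. Hence, by successive small changes, we can place each $x(\lambda_j,L\lambda_j)$, $j\ge3$, outside the affine hull of the preceding points. We obtain $m+1$ affinely independent points in one set $E(L)$, contrary to (13). □

The next lemma is a local form of the fundamental theorem of projective geometry. The lifting argument is classical (compare Faure [5]), and Shiffman [14] treats injective maps and open families of lines. Our map is not injective, so we give a proof.

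LEMMA 6. *There is a surjective linear map $\Theta:R^{m+n}\to R^{n+1}$ such that $\Theta w$ is a nonzero multiple of $\hat x(w)$ for every $w\in W$.*

*Proof.* For a good pair $(w,u)$, Lemma 5 gives a unique nonzero multiple $h_w(u)$ of $\hat x(u)$ such that $\hat x(w)+h_w(u)$ is a multiple of $\hat x(w+u)$. It depends continuously on $(w,u)$.

Suppose that the six pairs
$$(u,v),\ (w,u),\ (w,v),\ (w,u+v),\ (w+u,v),\ (w+v,u)\tag{14}$$
are good. We claim that
$$h_w(u+v)=h_w(u)+h_w(v).\tag{15}$$
Since $x(\cdot)$ is open and $n\ge2$, continuity allows us to perturb $w$ and assume that $\hat x(u),\hat x(v),\hat x(w)$ are independent. The planes
$$\operatorname{span}\{\hat x(w+u),\hat x(v)\}\quad\text{and}\quad\operatorname{span}\{\hat x(w+v),\hat x(u)\}$$
are then distinct. Both contain $\hat x(w+u+v)$, and both contain $\hat x(w)+h_w(u)+h_w(v)$. The latter vector is therefore proportional to $\hat x(w)+h_w(u+v)$. Since $h_w(u+v)$ lies in the span of $\hat x(u)$ and $\hat x(v)$, comparison of the coefficients of $\hat x(w)$ gives (15).

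Fix $w_0=(\lambda_0,L\lambda_0)\in W$, and choose $\lambda'\in\Lambda$ independent of $\lambda_0$. After a small change of $L\lambda'$ that keeps $L\lambda_0$ fixed, we have $x(\lambda',L\lambda')\ne x(w_0)$. Consider the plane sector
$$\Sigma=\{(\lambda,L\lambda):\lambda\in\Lambda\cap\operatorname{span}\{\lambda_0,\lambda'\}\}.$$
Any two nonparallel vectors of $\Sigma$ form a good pair, since otherwise (10) would make $x(\cdot)$ constant on $\Sigma$. Write $w_0=u_0+v_0$ with nonparallel $u_0,v_0\in\Sigma$. For $w\in\Sigma$ outside finitely many lines, all pairs (14) are good when $(u,v)$ is near $(u_0,v_0)$. Fix such a $w$.

By (15), the continuous function $a\mapsto h_w(w_0+a)-h_w(w_0)$ is additive near $0$, and hence linear there. Thus $h_w(z)=\Theta z+c$ near $w_0$, with $\Theta$ linear. Since $x(\cdot)$ is constant on rays,
$$h_w(\theta z)-\theta h_w(z)=(1-\theta)c$$
is a multiple of $\hat x(z)$ for $z$ near $w_0$ and $\theta$ near $1$. Openness of $x(\cdot)$ forces $c=0$ and shows that $\Theta$ is surjective.

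It remains to join these local maps. If the domains of $\Theta$ and $\Theta'$ overlap, the polynomial identity $\Theta z\wedge\Theta'z=0$ holds everywhere. So $\Theta'z=\kappa(z)\Theta z$ off $\ker\Theta$. If $\Theta z$ and $\Theta z'$ are independent, evaluation at $z+z'$ gives $\kappa(z)=\kappa(z')$. Hence $\kappa$ is constant. As $W$ is connected, one map $\Theta$ serves on all of $W$. □

*Proof of Theorem 2.* (I) $\Rightarrow$ (II). The set $E(L)$ is the closure of $E_*(L)$.

(II) $\Rightarrow$ (III). Shrink $\mathcal O$ so that Lemma 6 applies, and put $\Omega=\bigcup_{L\in\mathcal O}E(L)$. By (10)–(12), $\Omega$ is open and $x(W)$ is dense in it.

For $x\in x(W)$, we have $(\lambda,A(x)\lambda)\in W$ for a nonempty open set of $\lambda$. Lemma 6, linearity in $\lambda$ and continuity in $x$ give
$$\Theta(\lambda,A(x)\lambda)\in\operatorname{span}\{(1,x)\},\quad\forall\lambda\in R^m,\ \forall x\in\Omega.\tag{16}$$
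The graph of $A(x)$ has dimension $m$, and $\ker\Theta$ has dimension $m-1$. By (16), $\ker\Theta$ lies in each of these graphs. Hence all the matrices $A(x)$, $x\in\Omega$, agree on a fixed hyperplane $\alpha^\perp$.

Let $B$ be one of these matrices. Then (9) holds for some mapping $P$. For distinct $x,y\in\Omega$, strict monotonicity gives
$$\langle P(x)-P(y),x-y\rangle\,\alpha\in\operatorname{int}C.$$
After changing the signs of $\alpha$ and $P$ if necessary, $\alpha\in\operatorname{int}C$.

The surjective map $(\lambda,q)\mapsto(\langle\alpha,\lambda\rangle,q-B\lambda)$ has the same kernel as $\Theta$. So $\Theta$ is this map followed by an invertible map $\Theta_1$. By (16), $\Theta_1(1,P(x))$ is a multiple of $(1,x)$. Thus $P$ is projective.

(III) $\Rightarrow$ (I). For small $L$, we have $E(L)\subset\Omega$. By (9), (10) and (12),
$$P(E_*(L))=\{(L-B)\lambda:\lambda\in\Lambda,\ \langle\alpha,\lambda\rangle=1\}.$$
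This set is convex, and on it $P^{-1}$ is a linear-fractional map whose denominator does not vanish. Such a map preserves convexity, so $E_*(L)$ is convex. □

REMARK 5. The condition $m\le n$ is sharp for every cone $C$. Let $m>n\ge2$ and $\alpha\in\operatorname{int}C$. Choose a surjective $B:R^m\to R^n$ that vanishes at a point of $\Lambda$. For all small $L$, the convex body
$$Q_L=\{(L-B)\lambda:\lambda\in C^*,\ \langle\alpha,\lambda\rangle=1\}$$
contains $0$ in its interior.

Define $A$ by (9) with $P(x)=2x/(1-|x|^2)$. This $P$ is the gradient of the strictly convex function $-\log(1-|x|^2)$, and it maps the open unit ball onto $R^n$. Let $D$ be a closed ball about $0$ of radius less than $1$ that contains $P^{-1}(Q_0)$ in its interior. The VVI is strictly monotone, and $E(L)=P^{-1}(Q_L)$ for small $L$.

The body $Q_L$ is an intersection of half-spaces $\{q:\langle a,q\rangle\le1\}$. The preimage of such a half-space is the convex set
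$$\{x:|x|<1,\ |x|^2+2\langle a,x\rangle\le1\}.$$
Hence (II) holds. However, $P^{-1}$ sends hyperplanes that miss the origin into spheres, so $P$ is not projective on any open set. The mapping $P$ in (9) is determined up to a scalar factor and an additive constant, so (III) fails.
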